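# Trust-region SQP can converge to an infeasible saddle point for an open set of problems and starting points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit points of the trust-region SQP algorithm of Gomes, Maciel and Martínez are first-order stationary for the infeasibility. It is shown that this guarantee cannot be raised to second order, even for generic data and almost all starting points.

A $C^2$-open set of problems is constructed on which the iterates converge, from an open set, to an infeasible nondegenerate saddle point of the infeasibility. The result concerns bounded $\infty$-norm trust regions, exactly solved subproblems, and constant or safeguarded subproblem multipliers. It covers true Hessians, and null Hessians with vertex solutions. It holds for every admissible choice of penalty parameters and radius reductions.

The same construction traps steepest descent with Armijo backtracking in a suitable polyhedral norm.

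**Key words:** Nonlinear programming, successive quadratic programming, trust regions, slack variables, saddle points.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\ \ x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a box and $C:\mathbb R^n\to\mathbb R^m$. Write $A(x)=C'(x)$, $\ell(x,\lambda)=f(x)+C(x)^T\lambda$ and $\varphi(x)=\frac12|C(x)|^2$.

Gomes, Maciel and Martínez [6] extended the composite-step methods of [5, 10] to (1), with a nonmonotone penalty parameter. Their Theorem 5.5 says that all limit points are stationary for $\varphi$ on $\Omega$. Their Theorem 6.8 gives a Kuhn-Tucker limit point if *all* stationary points of $\varphi$ are feasible and regular. Infeasible stationary points remain a possible outcome in recent SQP theories [1, 7].

This hypothesis excludes even saddle points of $\varphi$, which one would expect to be harmless. Every step from an infeasible point is a descent direction for $\varphi$. Moreover, gradient descent, coordinate descent and mirror descent with small steps avoid strict saddle points from almost every starting point [8], and so does gradient descent with a variant of Armijo backtracking [9]. It is therefore natural to hope that only local minimizers of $\varphi$ need to be excluded, at least for generic data and starting points.

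In this paper that improvement is shown to be impossible. For the version of the algorithm specified in Section 3, an example is given with the following properties:

(i) An infeasible saddle point of $\varphi$, with nonsingular Hessian, attracts an open set of starting points.

(ii) This persists under all small $C^2$ perturbations of $f$ and $C$.

(iii) It holds for all admissible penalty parameters, however nonmonotone, and all admissible radius reductions, including random ones.

The unperturbed example has five variables, one quadratic constraint, and at most 31 slack variables defined by linear equations. It exploits the combination of two choices made in [6]: slack variables and the $\infty$-norm. A box around the slacks of *inactive* linear constraints is a polytope in the original variables, and this polytope can be designed to steer the iterates.

The closest earlier examples are of other kinds. Chamberlain [3] exhibited cycles in SQP methods. Wächter and Biegler [11] and Byrd, Marazzi and Nocedal [2] obtained convergence of line-search Newton methods to nonstationary points. Stochastic gradient methods can converge to maximizers through multiplicative noise [12]. To the author's knowledge, no published example has properties (i)–(iii).

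Section 2 explains the idea and Section 3 states the algorithm. A switching system is analyzed in Section 4 and realized by a polytope in Section 5. The main result, Theorem 6.5, is proved in Section 6. Section 7 treats steepest descent, and Section 8 discusses the limits of the results.

**Notation**

The Euclidean norm is $|\cdot|$. The coordinates of $\mathbb R^5$ are numbered $0,\dots,4$, and $e_0=(1,0,0,0,0)^T$. For a polytope $P=-P$, we write $\|p\|_*=\max_{d\in P}p^Td$. Edges of polytopes are closed.

The set $\Theta(t)$ is $\{1\}$ if $t>0$, $\{0\}$ if $t<0$, and $\{0,1\}$ if $t=0$. Also, $\operatorname{Sgn}(t)=2\Theta(t)-1$.

## 2 Motivation

Let $q(\xi)=\frac12\xi^TB\xi$ be indefinite. Consider the flow $\dot\xi=d$, where $d$ minimizes $(B\xi)^Td$ on a polytope. Any two trajectories satisfy

$$\frac{d}{dt}\,q(\xi-\xi')=(B\xi-B\xi')^T(d-d')\le0 .$$

If $q(\xi-\xi')<0$ initially, they cannot both tend to zero. So the flow never attracts an open set to the saddle point, and an example must rely on finite steps.

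When $d$ is a vertex, a finite step may overshoot the surface on which the optimal vertex changes. The iterates then return along other vertices, and the round trip can *reduce* the component of negative curvature. The algorithm of [6] cannot suppress the overshoot. Each iteration starts with a radius of at least $\delta_{min}$, and each reduction is by a factor of at least $0.1$.

In the construction, one coordinate decreases slowly and fixes the scale. Relative to it, the gradient has four components:

- $y$ oscillates and keeps the accepted radius within fixed limits;
- $c$ stays positive and serves as a threshold;
- $z$ makes the round trips;
- $h$, the component of negative curvature, is corrected by them.

## 3 Description of the algorithm

As in [6], define

$$M(s)=\tfrac12|C(x)+A(x)s|^2,\qquad Q(s)=\ell(x,\lambda)+\nabla\ell(x,\lambda)^Ts+\tfrac12s^THs,$$

$$Ared=\theta[\ell(x,\lambda)-\ell(x+s,\lambda+\Delta\lambda)]+(1-\theta)[\varphi(x)-\varphi(x+s)],$$

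$$Pred=\theta[Q(0)-Q(s)-(C(x)+A(x)s)^T\Delta\lambda]+(1-\theta)[M(0)-M(s)].$$

Constants $0<\delta_{min}\le\delta_{max}$ and $L_1,L_2>0$ are given. Only infeasible points that are not stationary for $\varphi$ will be visited, so the termination tests of [6, Algorithm 3.1] are omitted.

**Algorithm 3.1**

Let $x\in\Omega$, $\|\lambda\|_\infty\le L_1$, $H=H^T$ and $|H|\le L_2$. Choose any $\delta\in[\delta_{min},\delta_{max}]$.

**Step 1.** Let $s_{nor}$ minimize $M(s)$ subject to $x+s\in\Omega$ and $\|s\|_\infty\le0.8\delta$.

**Step 2.** Let $s_c$ be a Kuhn-Tucker point of

$$\text{Minimize } Q(s)\quad\text{subject to}\quad A(x)s=A(x)s_{nor},\ \ x+s\in\Omega,\ \ \|s\|_\infty\le\delta \tag{2}$$

that is a vertex of its feasible set. Call $\lambda'-\lambda$ the multiplier of the equality constraints.

**Step 3.** Let $\lambda+\Delta\lambda$ be either $\lambda$ or the projection of $\lambda'$ on $[-L_1,L_1]^m$.

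**Step 4.** With $s=s_c$, choose any $\theta\in[0,1]$ such that

$$Pred\ge0.5[M(0)-M(s_c)]. \tag{3}$$

**Step 5.** If $Ared\ge0.1\,Pred$, the next iterate is $(x+s_c,\lambda+\Delta\lambda)$. Otherwise, replace $\delta$ by any number in $[0.1\delta,0.9\delta]$ and return to Step 1.

**Remarks.**

If $H=0$, then (2) is a linear program, and Step 2 asks for a basic optimal solution. If $H$ is negative definite, every local minimizer of (2) satisfies Step 2. The true Hessian of the Lagrangian will be negative definite in the example.

The nonmonotone rule of [6] is one way of carrying out Step 4, for any value of its parameter $N$. Global solutions of the subproblems satisfy the decrease conditions of [6]. With these choices, Algorithm 3.1 is an instance of their Algorithm 6.1. The norm, the projected multipliers and the two choices of $H$ are those of their experiments.

## 4 The switching system has a trapping region

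Fix $\tau_0\in(0,0.1]$ and $Y\ge1$. Define

$$c_0=\frac{\tau_0}{10},\qquad \Gamma=\frac{80}{c_0},\qquad E=\Gamma(Y+1)+2,\qquad K=6+\frac{2Y(14+7E)}{\tau_0}.$$

A small $\kappa>0$ will be chosen below. Let $\chi=(y,c,z,h)$, with $|y|\le Y$, and let

$$\tau_0\le\tau\le|y|+Y-\tau_0,\qquad \max\{0.2,\ 0.8-0.2|y|\}\le\sigma\le0.8. \tag{4}$$

Put $t=\tau/(2Y)\le1$. A *successor* of $\chi$ is any point of the form

$$\begin{aligned}
y_+&=y-\tau r, & z_+&=z-t(Ka-9b+r'),\\
c_+&=c+\kappa\tau(\sigma-0.05-0.8j),\qquad & h_+&=h+\kappa t(Ka-18b+1),
\end{aligned} \tag{5}$$

where $(\tau,\sigma)$ satisfies (4) and

$$r\in\operatorname{Sgn}(y),\quad r'\in\operatorname{Sgn}(z),\quad j\in\Theta(c-|y|),\quad a\in\Theta(z+h),\quad b\in\Theta(-z-2h-\Gamma c).$$

The trapping region is described by the functions

$$U=c+0.1\kappa|y|,\qquad V=h-\kappa\max\{2z,\,-1.5z-3.5E\},\qquad W=h-2\kappa\max\{0,\,-z-1\}.$$

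Let $\mathcal T$ be the compact set given by

$$|y|\le Y,\quad c\le Y+1,\quad U\ge c_0/2,\quad -K-3\le z\le2,\quad V\le1/2,\quad W\ge-3. \tag{6}$$

The point $(0,1,0,-1)$ is interior to $\mathcal T$. The following lemma shows that no choice of $\tau$, of $\sigma$ or of the switches leads out of this set.

**Lemma 4.1.** *If $\kappa$ is small enough, the successors of the points of $\mathcal T$ form a compact subset of the interior of $\mathcal T$.*

*Proof.* Compactness holds because $\Theta$ has a closed graph. It remains to show that every successor satisfies (6) strictly. For small $\kappa$, the points of $\mathcal T$ satisfy $c\ge c_0/4$, so that

$$\Gamma c\ge20,\qquad -3\le h\le1. \tag{7}$$

*The variable $y$.* By (4), $|y_+|=\big||y|-\tau\big|\le Y-\tau_0$.

*The upper bound on $c$.* If $c>Y$, then $j=1$ and $c_+<c$. Otherwise $c_+\le Y+O(\kappa)<Y+1$.

*The bound on $U$.* If $c>c_0$, then $U_+\ge c_0-O(\kappa)>c_0/2$. Suppose that $c\le c_0$. If $j=0$, then $U_+-U\ge\kappa\tau(0.15-0.1)>0$. If $j=1$, then $|y|\le c_0\le0.01$ and $|y_+|-|y|\ge\tau-2c_0$. Hence

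$$(U_+-U)/\kappa\ \ge\ \tau(0.05-0.2c_0)-0.2c_0\ \ge\ 0.048\tau_0-0.02\tau_0>0 .$$

For the bounds on $z$, $V$ and $W$, note that the maximum in $V$ equals $2z$ when $z\ge-E$, and that its slope is never below $-1.5$. There are four cases.

*Case $b=1$.* By (7), $z\le-14$, so $a=0$ and $r'=-1$. Thus $z<z_+=z+10t\le-4$ and $h_+=h-17\kappa t$. It follows that $V_+-V\le-2\kappa t$ and $W_+-W=3\kappa t$.

*Case $b=0$, $a=1$.* Here $z\ge-h\ge-1$ and $h\ge-z\ge-2$. Thus $-K-2\le z_+<z$ and $W_+\ge-2-O(\kappa)>-3$. Since $z_+\le2-t(K-1)$,

$$\begin{aligned}(V_+-V)/\kappa&\le t(K+1)+4-[-3+1.5t(K-1)-3.5E]\\&=7+3.5E-0.5t(K-5).\end{aligned}$$

This is negative by the choice of $K$.

*Case $a=b=0$, $r'=-1$.* Here $-E\le-2h-\Gamma c\le z\le0$. Thus $z<z_+=z+t\le1$, $V_+-V=-\kappa t$ and $W_+-W\ge\kappa t$.

*Case $a=b=0$, $r'=1$.* Here $z\ge0$ and $h\le-z\le0$. Thus $-1\le z_+<z$, $V_+\le O(\kappa)<1/2$ and $W_+-W=\kappa t$. □

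From now on, $\kappa$ is fixed as in Lemma 4.1.

## 5 A polytope reproduces the switching system

For $\omega\in(0,0.01]$, define

$$B=\operatorname{diag}\Big(\omega,\ 1,\ \kappa\omega,\ \frac{\omega^2}{2Y},\ -\frac{\kappa\omega^2}{2Y}\Big),\qquad q(\xi)=\tfrac12\xi^TB\xi,$$

$$p(\chi)=(1,\ y,\ \omega c,\ \omega^2z,\ \omega^2h)^T,\qquad \mathcal S=\{\rho\,p(\chi)\mid\rho>0,\ \chi\in\mathcal T\}.$$

The cone $\mathcal S$ has nonempty interior. The gradient of $q$ will be kept in this cone by steps built from the vectors

$$\begin{aligned}
v_0&=(1,0,-1,0,0), & v_1&=\big(0,0,0.05,\tfrac{K-9}2,\tfrac{K-16}2\big),\\
v_2&=(0,1,0,0,0), & v_3&=0.4\,(0,\omega,1,0,0),\\
v_4&=0.4\,(0,-\omega,1,0,0),\qquad & v_5&=(0,0,0,1,0),\\
v_6&=\tfrac K2\,(0,0,0,1,1), & v_7&=4.5\,(0,0,\Gamma\omega,1,2).
\end{aligned}$$

Write $p=p(\chi)$ and $S=\sum_{i=1}^7|p^Tv_i|$. In this section, the $O(\cdot)$ terms refer to $\omega\to0$ and are uniform in $\chi\in\mathcal T$. The first lemma identifies the signs of the numbers $p^Tv_i$ with the switches in (5).

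**Lemma 5.1.** *Let $\chi\in\mathcal T$ and let $(\tau,\sigma)$ satisfy (4). Let $d=-\sum_{i=0}^7\sigma_iv_i$, where $\sigma_0=\sigma+O(\omega)$ and $\sigma_i\in\operatorname{Sgn}(p^Tv_i)$ for $i\ge1$. Then*

$$S=|y|+O(\omega),\qquad d^TBd=1+O(\omega).$$

*Moreover, for small $\omega$, every vector of the form $p+\tau Bd+O(\omega^3)$ is interior to $\mathcal S$.*

*Proof.* The two estimates follow by inspection. Since $c\ge c_0/4$, we have $p^Tv_1=0.05\omega c+O(\omega^2)>0$, so $\sigma_1=1$. The numbers $p^Tv_2,\dots,p^Tv_7$ are positive multiples of

$$y,\quad c+y,\quad c-y,\quad z,\quad z+h,\quad z+2h+\Gamma c .$$

Therefore

$$r=\sigma_2,\quad j=\frac{\sigma_3+\sigma_4}2,\quad r'=\sigma_5,\quad a=\frac{1+\sigma_6}2,\quad b=\frac{1-\sigma_7}2$$

are valid switches in (5). In these terms,

$$-d=\big(\sigma_0,\ \ r+O(\omega),\ \ -\sigma+0.05+0.8j+O(\omega),\ \ Ka-9b+r',\ \ Ka-18b+1\big).$$

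Consequently $p+\tau Bd+O(\omega^3)=(1+O(\omega))\,p(\chi')$, where $\chi'$ is within $O(\omega)$ of a successor of $\chi$. By Lemma 4.1, $\chi'$ is interior to $\mathcal T$ for small $\omega$. □

In the rest of this section and in Section 6, take $\tau_0=0.07$ and $Y=3$. Then the interval

$$0.07\le\tau\le1.45(1+|y|) \tag{8}$$

lies in the range allowed by (4).

Subproblem (2) will tend to the linear program of minimizing $-d_0$ subject to $d\in P$ and $p^Td=-0.8\|p\|_*$. Accordingly, for a polytope $P=-P\subset\mathbb R^5$ with nonempty interior, let $\mathcal D(P)$ be the set of triples $(\chi,d,\mu)\in\mathcal T\times P\times\mathbb R$ such that $d$ lies on an edge of $P$ and

$$p^Td=-0.8\|p\|_*,\qquad (\mu p-e_0)^T(d'-d)\ge0\quad\text{for all }d'\in P. \tag{9}$$

Taking for $d'$ a minimizer and a maximizer of $p^Td'$ gives

$$0.2\,|\mu|\,\|p\|_*\le\operatorname{diam}P. \tag{10}$$

A triple is called *good* if

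$$-1<d_0<-0.1,\qquad \mu>0.5,\qquad 0.998<d^TBd<1.002,$$

and $p+\tau Bd$ is interior to $\mathcal S$ for all $\tau$ in (8). The good triples form a relatively open subset of $\mathcal T\times\mathbb R^5\times\mathbb R$.

The next lemma supplies the polytope. Part (a), which will allow the linear constraints to be perturbed, comes from the classical perturbation method for degenerate linear programs [4].

**Lemma 5.2.** *There exist $\omega$, $n\le36$ and $R\in\mathbb R^{n\times5}$ of rank 5 such that $P=\{d\mid\|Rd\|_\infty\le1\}$ has the following properties.*

*(a) At each $d\in P$, the rows $R_i$ with $|R_id|=1$ are linearly independent.*

*(b) $0.998<\|p(\chi)\|_*/(1+|y|)<1.002$ for all $\chi\in\mathcal T$.*

*(c) Every triple in $\mathcal D(P)$ is good.*

*Proof.* Consider first $P_0=\{\sum_i\sigma_iv_i\mid|\sigma_i|\le1\}$. Put $S_0=p^Tv_0=1-\omega c$. Then $\|p\|_*=S_0+S$, which gives (b) for small $\omega$.

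Let $(\chi,d,\mu)\in\mathcal D(P_0)$, and write $d=-\sum_i\sigma_iv_i$ with $|\sigma_i|\le1$. By (9), $\sigma_i$ is the sign of $(\mu p-e_0)^Tv_i$ whenever this number is nonzero, and

$$\sum_i\sigma_i\,p^Tv_i=0.8(S_0+S). \tag{11}$$

If $\mu S_0>1$, the left side of (11) equals $S_0+S$. If $\mu S_0<1$, it is at most $S-S_0$. Both are impossible, since $S<9S_0$. Hence $\mu=1/S_0$, and (11) gives

$$\sigma_0=0.8-0.2S/S_0=0.8-0.2|y|+O(\omega).$$

The polytope $P_0$ is a prism with axis $v_0$. Its base is the four-dimensional polytope generated by $v_1,\dots,v_7$. Since $d$ lies on an edge and $|\sigma_0|<1$, its component in the base is a vertex. This forces $\sigma_i=\pm1$, and so $\sigma_i\in\operatorname{Sgn}(p^Tv_i)$, for all $i\ge1$. Lemma 5.1 now gives (c) for $P_0$ when $\omega$ is small. Fix such an $\omega$.

Each facet of the base is parallel to three independent generators. So $P_0$ has at most $1+\binom73=36$ pairs of facets, and we may write $P_0=\{d\mid|R_i^0d|\le1,\ i=1,\dots,n\}$ with $n\le36$. Define

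$$P_\eta=\{d\mid|R_i^0d|\le1+\eta_i,\ i=1,\dots,n\}.$$

A linear dependence among active rows imposes a nontrivial affine equation on $\eta$. Therefore (a) holds for all $\eta$ outside finitely many hyperplanes.

Let $\eta\to0$ outside these hyperplanes. Property (b) persists by continuity. By (10), the sets $\mathcal D(P_\eta)$ are uniformly bounded. A point on an edge of $P_\eta$ has four independent active rows, so any limit of such points lies on an edge of $P_0$. Hence all cluster points of triples in $\mathcal D(P_\eta)$ belong to $\mathcal D(P_0)$. Since goodness is an open condition, (c) holds for small $\eta$. Take $R_i=R_i^0/(1+\eta_i)$. □

## 6 The algorithm converges to a saddle point

Fix $\omega$, $R$ and $P$ as in Lemma 5.2. Order the rows of $R$ so that the first five form a nonsingular matrix $R'$, and call $R''$ the remaining block. Set

$$J=[\,R'^{-1}\ \ \ 0\,],\qquad Z=[\,-R''R'^{-1}\ \ \ I\,].$$

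Then $JR=I$, $ZR=0$, and the map $x\mapsto(Jx,Zx)$ is invertible. For $\varepsilon>0$, define

$$f^\varepsilon(x)=-\frac1\varepsilon\,e_0^TJx-\frac12|x|^2,\qquad C^\varepsilon(x)=\big(1+\varepsilon q(Jx),\ Zx\big)\in\mathbb R^{n-4}. \tag{12}$$

The equations $Zx=0$ define $x_6,\dots,x_n$ as slack variables of linear forms in $x_1,\dots,x_5$. Let $\mathcal B=\{x\mid\|x\|_\infty\le\delta_{max}+1\}$.

**P. Perturbation assumption.** *The box $\Omega$ contains $\mathcal B$ in its interior. The functions $f$ and $C$ are of class $C^2$. On $\mathcal B$, they differ from $f^\varepsilon$ and $C^\varepsilon$ by less than $\varepsilon^2$, together with their derivatives up to order two.*

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform over the problems satisfying Assumption P and over the points, radii and algorithmic choices considered.

**Lemma 6.1.** *Let Assumption P hold with $\varepsilon$ small. Then $\varphi$ has exactly one stationary point $x_*$ in $\mathcal B$. It is infeasible and $|x_*|=O(\varepsilon)$. The matrix $\nabla^2\varphi(x_*)$ is nonsingular and has exactly one negative eigenvalue.*

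*Proof.* Put $D=\varepsilon J^TBJ+Z^TZ$. This matrix is congruent to $\operatorname{diag}(\varepsilon B,I)$, and $|D^{-1}|=O(1/\varepsilon)$. Differentiation gives

$$\nabla\varphi(0)=O(\varepsilon^2),\qquad \nabla^2\varphi(x)=D+O(\varepsilon^2)\quad\text{on }\mathcal B. \tag{13}$$

So $x\mapsto x-D^{-1}\nabla\varphi(x)$ has derivative $O(\varepsilon)$ and moves the origin by $O(\varepsilon)$. It is therefore a contraction of $\mathcal B$ into itself, with a fixed point $x_*=O(\varepsilon)$. By (13), $\nabla^2\varphi(x_*)$ has the inertia of $D$. Finally, $C_1(x_*)=1+o(1)$. □

A point $x$ is said to be *trapped at scale $\rho$*, where $0<\rho\le\varepsilon$, if

$$BJ(x-x_*)=\rho\,p(\chi)\ \text{ for some }\chi\in\mathcal T,\qquad |Z(x-x_*)|\le\varepsilon^{2/3}\rho. \tag{14}$$

Until Theorem 6.5, Assumption P holds, $x$ is trapped at scale $\rho$, and the trial radius satisfies $0.07\rho\le\delta\le\delta_{max}$. Thus $|x-x_*|=O(\rho)$, $|x|=O(\varepsilon)$ and $\rho=O(\delta)$. All trial points lie in $\mathcal B$, so the bounds of $\Omega$ are inactive.

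Write $C=(C_1,G)$ and $\tilde Z=G'(x)=Z+O(\varepsilon^2)$. By (13), there is a decomposition

$$\nabla\varphi(x)=\varepsilon\rho J^T\tilde p+\tilde Z^Tw,\qquad \tilde p=p+O(\varepsilon),\quad w=Z(x-x_*)+O(\varepsilon^2\rho). \tag{15}$$

Three elementary facts relate the box to the polytope $P$.

**Proposition 1.** *Let $\Delta>0$ and $\zeta=o(\Delta)$, and let $\mathcal F=\{s\mid\|s\|_\infty\le\Delta,\ \tilde Zs=\zeta\}$.*

*(a) Every $s\in\mathcal F$ satisfies $s=RJs+o(\Delta)$. In particular, $Js/\Delta$ is within $o(1)$ of $P$.*

*(b) For every $d'\in P$, there is $s'\in\mathcal F$ with $Js'/\Delta=d'+o(1)$.*

*(c) If $s\in\mathcal F$ minimizes $(\tilde Z^T\nu+\pi)^Ts$ on the whole box $\|s\|_\infty\le\Delta$, then $|\nu|=O(|\pi|)$.*

*Proof.* For (a), note that $J(s-RJs)=0$ and $Z(s-RJs)=o(\Delta)$.

For (b), solve $Js'=(1-\gamma)\Delta d'$ and $\tilde Zs'=\zeta$. Then $s'=(1-\gamma)\Delta Rd'+o(\Delta)$, uniformly in $\gamma\in[0,1]$. A suitable $\gamma=o(1)$ puts $s'$ in the box.

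For (c), optimality gives

$$\Delta\|\tilde Z^T\nu+\pi\|_1=-\nu^T\zeta-\pi^Ts\le o(\Delta)|\nu|+O(\Delta|\pi|).$$

The claim follows because the singular values of $\tilde Z$ are bounded away from zero. □

The following lemma shows that the normal step almost respects the linear constraints. Its decrease is therefore measured by the dual norm of $P$.

**Lemma 6.2.** *Let $\zeta=\tilde Zs_{nor}=\tilde Zs_c$ and $d=Js_c/\delta$. Then $|w+\zeta|=O(\varepsilon\rho)$, $|\zeta|=o(\delta)$, and*

$$M(0)-M(s_c)=\varepsilon\rho\delta\,\big(0.8\|p\|_*+o(1)\big),\qquad p^Td=-0.8\|p\|_*+o(1). \tag{16}$$

*Proof.* At $x$ we have $C_1=1+o(1)$, $G=O(\varepsilon)$ and $\nabla C_1=O(\varepsilon^2)$. Let $\|s\|_\infty\le\delta$. From (15) and $\nabla\varphi=C_1\nabla C_1+\tilde Z^TG$ we obtain

$$\nabla C_1^Ts=O(\varepsilon\rho\delta+\varepsilon|\tilde Zs|), \tag{17}$$

$$M(0)-M(s)=-\varepsilon\rho\,\tilde p^TJs-w^T\tilde Zs-\tfrac12|\tilde Zs|^2-\tfrac12(\nabla C_1^Ts)^2. \tag{18}$$

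Expression (18) is nonnegative at $s_{nor}$, and $w=O(\varepsilon^{2/3}\rho)$. Hence $|\zeta|=O(\varepsilon^{1/2}\delta)$.

The step $s_{nor}$ minimizes $\nabla M(s_{nor})^Ts$ on its box. By (15) and (17),

$$\nabla M(s_{nor})=\tilde Z^T(w+\zeta)+O(\varepsilon\rho+\varepsilon^3|\zeta|).$$

Proposition 1(c), together with $|\zeta|\le|w+\zeta|+|w|$, gives $|w+\zeta|=O(\varepsilon\rho)$. In particular, $|\zeta|=O(\varepsilon^{2/3}\rho)$.

Consequently, for all $s$ with $\tilde Zs=\zeta$ and $\|s\|_\infty\le\delta$,

$$M(0)-M(s)=\varepsilon\rho\delta\,\big(-p^TJs/\delta+o(1)\big). \tag{19}$$

By Proposition 1(a,b), the maximum of $-p^TJs/\delta$ over such $s$ with $\|s\|_\infty\le0.8\delta$ is $0.8\|p\|_*+o(1)$. Since $M(s_c)=M(s_{nor})$, the first relation in (16) follows. The second follows from (19) at $s_c$. □

Next, the full step and its multiplier are identified.

**Lemma 6.3.** *For small $\varepsilon$, there is $\mu$ such that $(\chi,d,\mu)$ is good and*

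$$\lambda'=\frac{\mu}{\varepsilon^2\rho}\,C(x_*)+O(\varepsilon^{-2}). \tag{20}$$

*Proof.* Since $C_1(x)\neq0$, we can define $\mu$ and $\nu$ by

$$\lambda'=\frac{\mu}{\varepsilon^2\rho}\big[C(x)-(0,w)\big]+\frac1\varepsilon(0,\nu). \tag{21}$$

By (12) and (15),

$$\varepsilon\big[\nabla f(x)+Hs_c+A(x)^T\lambda'\big]=J^T(\mu\tilde p-e_0)+\tilde Z^T\nu+O(\varepsilon).$$

The Kuhn-Tucker conditions of (2) say that $s_c$ minimizes the scalar product with this vector on the box $\|s\|_\infty\le\delta$. Comparison with the points of Proposition 1(b) gives

$$(\mu p-e_0)^T(d'-d)\ge-o(1)(1+|\mu|)\qquad\text{for all }d'\in P. \tag{22}$$

By (16) and the argument for (10), $\mu=O(1)$. Proposition 1(c) then gives $\nu=O(1)$. Since $C(x)-C(x_*)$ and $w$ are $O(\rho)$, (21) implies (20).

Suppose that triples which are not good occur along a sequence $\varepsilon\to0$, and take a cluster point $(\bar\chi,\bar d,\bar\mu)$. By Proposition 1(a), $\bar d\in P$ and $s_c/\delta\to R\bar d$ along a subsequence. By (16) and (22), the cluster point satisfies (9).

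Problem (2) has $n-4$ equality constraints and $s_c$ is a vertex. So at least four components of $s_c/\delta$ have modulus one, and the same is true of $R\bar d$. By Lemma 5.2(a), $\bar d$ lies on an edge of $P$. Thus the cluster point belongs to $\mathcal D(P)$ and is good. This contradicts the openness of goodness. □

It remains to examine the merit function. The model of the Lagrangian increases along every trial step. For this reason, (3) determines $Pred$ within a factor of two, whatever rule is used for $\theta$.

**Lemma 6.4.** *Let $\varepsilon$ be small. For each problem satisfying Assumption P, there is $\bar\rho>0$ with the following property. If $\rho\le\bar\rho$, the trial step is accepted when $\delta\le0.7\rho$ and rejected when $\delta>1.45(1+|y|)\rho$.*

*Proof.* First, $C(x_*)^T\Delta\lambda\ge0$ when $\rho$ is small enough. This is trivial if $\Delta\lambda=0$. Otherwise, (20) and $\mu>0.5$ show that the projection in Step 3 sets component $i$ to $L_1\operatorname{sign}C_i(x_*)$ whenever $C_i(x_*)\ne0$. The new multiplier then maximizes the scalar product with $C(x_*)$ on $[-L_1,L_1]^m$, which proves the claim.

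Since $C(x)+A(x)s_c=C(x_*)+O(\delta)$ and $d_0<-0.1$,

$$Q(s_c)-Q(0)+(C(x)+A(x)s_c)^T\Delta\lambda\ \ge\ -\frac{\delta d_0}\varepsilon-O(\delta)\ \ge\ \frac{0.05\,\delta}\varepsilon .$$

Together with (3) and (16), this gives $\theta=O(\varepsilon^2\rho)$ and

$$0.4\|p\|_*-o(1)\le\frac{Pred}{\varepsilon\rho\delta}\le0.8\|p\|_*+o(1).$$

The error in the Lagrangian part of $Pred$ is $\theta\,O(\delta^2)$, because $H$, the multipliers and the second derivatives of $f$ and $C$ are $O(1)$. Also $A(x)^TA(x)=Z^TZ+O(\varepsilon^2)$, so (13) yields

$$\varphi(x+s_c)-M(s_c)=\tfrac12\varepsilon\delta^2\,d^TBd+O(\varepsilon^2\delta^2).$$

Therefore

$$Pred-Ared=\tfrac12\varepsilon\delta^2\big(d^TBd+o(1)\big).$$

Acceptance means that this quantity is at most $0.9\,Pred$. Hence the step is

$$\text{accepted if }\ \frac\delta\rho\le\frac{0.72\|p\|_*}{d^TBd}-o(1),\qquad\text{rejected if }\ \frac\delta\rho>\frac{1.44\|p\|_*}{d^TBd}+o(1).$$

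By Lemmas 5.2(b) and 6.3, the first fraction exceeds $0.71$ and the second is less than $1.446(1+|y|)$. □

The preceding lemmas combine to give the main result.

**Theorem 6.5.** *Given $\delta_{min},\delta_{max},L_1,L_2$, there is $\varepsilon>0$ such that every problem satisfying Assumption P has the following properties.*

*(a) The only stationary point $x_*$ of $\varphi$ in $\mathcal B$ is infeasible. The matrix $\nabla^2\varphi(x_*)$ is nonsingular and has one negative eigenvalue.*

*(b) There is a nonempty open set of starting points from which every sequence generated by Algorithm 3.1 is infinite and converges to $x_*$.*

*(c) For $x\in\mathcal B$ and $\|\lambda\|_\infty\le L_1$, the matrix $\nabla^2\ell(x,\lambda)$ is negative definite and has norm at most 2. So, if $L_2\ge2$, part (b) applies when true Hessians are used and $s_c$ is any local minimizer of (2).*

*Proof.* Part (a) is Lemma 6.1. Part (c) follows from $\nabla^2\ell=-I+O(\varepsilon)$.

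For (b), reduce $\bar\rho$ so that $\bar\rho\le\min\{\varepsilon,\delta_{min}\}$. Let $x$ be trapped at a scale $\rho\le\bar\rho$. The first trial radius is at least $\rho$. By Lemma 6.4 and induction, each rejected radius exceeds $0.7\rho$, so the next one exceeds $0.07\rho$. Thus a step is accepted after finitely many trials, and $\tau=\delta/\rho$ satisfies (8).

By Lemma 6.3, the new point $x_+$ satisfies

$$BJ(x_+-x_*)=\rho\,(p+\tau Bd)\in\mathcal S .$$

Its scale $\rho_+=\rho(1+\omega\tau d_0)$ lies between $0.9\rho$ and $(1-0.007\omega)\rho$. By (15) and Lemma 6.2,

$$|Z(x_+-x_*)|\le|w+\zeta|+O(\varepsilon^2\rho)=O(\varepsilon\rho)\le\varepsilon^{2/3}\rho_+ .$$

Hence $x_+$ is trapped as well. By induction, the scales decrease geometrically and the iterates converge to $x_*$. They are infeasible and different from $x_*$, so the algorithm never terminates.

Finally, the set of points trapped at scales less than $\bar\rho$ has nonempty interior, because $\mathcal S$ has nonempty interior and $x\mapsto(BJx,Zx)$ is invertible. □

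**Remark on the global structure of the example.**

The saddle point is the only obstacle to applying [6, Theorem 6.8]. Take $\Omega=\mathbb R^n$. Problem (12) is feasible, since $q$ takes the value $-1/\varepsilon$. If $Jx\ne0$, then $A(x)$ has full row rank. If $Jx=0$ and $x\neq0$, then $\nabla\varphi(x)=Z^TZx\ne0$. So every stationary point of $\varphi$ other than the origin is feasible and regular.

These conditions are open in $(C(x),A(x))$, so they persist outside $\mathcal B$ under perturbations that are small in the Whitney $C^2$ topology. Moreover, $f$ may be made coercive outside $\mathcal B$, so that (1) has a solution.

## 7 Steepest descent can also be trapped

The mechanism does not need constraints. Consider steepest descent for a function $F$ in a polyhedral norm. The direction $d$ is a vertex of the unit ball that minimizes $\nabla F(\xi)^Td$. A trial length $\delta\in[\delta_{min},\delta_{max}]$ is multiplied by arbitrary factors in $[\beta_1,\beta_2]\subset(0,1)$ until

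$$F(\xi+\delta d)\le F(\xi)+\alpha\delta\,\nabla F(\xi)^Td. \tag{23}$$

For a quadratic and the Euclidean norm, no step length reduces a component of negative curvature. Convergence to a saddle point is then confined to a hyperplane. The polyhedral case is different.

**Theorem 7.1.** *Let $\alpha\in(0,1)$, $\beta_1$, $\beta_2$, $\delta_{min}$ and $\delta_{max}$ be given.*

*(a) There are a polyhedral norm on $\mathbb R^5$, a quadratic $q$ and a ball with the following property. Every $F$ sufficiently $C^2$-close to $q$ on the ball has a nondegenerate saddle point, to which all runs of the method converge from a nonempty open set.*

*(b) There is a quadratic $F$ on $\mathbb R^8$, with singular indefinite Hessian, for which all runs of sign descent, $d_i\in-\operatorname{Sgn}(\partial_iF)$, with this line search converge from a nonempty open set to saddle points.*

*Proof.* (a) Apply Section 4 and Lemma 5.1 with $Y=2/\alpha$ and $\tau_0=\min\{0.1,\beta_1(1-\alpha)\}$. Let $\Pi$ be the matrix with columns $0.8v_0,v_1,\dots,v_7$, and take $P=\Pi[-1,1]^8$ as unit ball. Let $F$ be within $\omega^3$ of $q$, in the $C^2$ norm, on the Euclidean ball of radius $1+\delta_{max}\max_{d\in P}|d|$.

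Since $|B^{-1}|=O(\omega^{-2})$, the argument of Lemma 6.1 gives a nondegenerate saddle point $\xi_*=O(\omega)$. It also shows that $\nabla F$ is bi-Lipschitz on the ball.

Suppose that $\nabla F(\xi)=\rho\,p(\chi)$ with $\chi\in\mathcal T$, where $\rho\le\delta_{min}$ is so small that $|\xi|\le1$. Then $d$ has the form in Lemma 5.1, with $\sigma_0=\sigma=0.8$. For $\tau=\delta/\rho$, condition (23) reads

$$\tau\le2(1-\alpha)(0.8+|y|)+O(\omega).$$

For small $\omega$, every $\tau\le1-\alpha$ is accepted, so the final $\tau$ is at least $\tau_0$. Since $(1-2\alpha)|y|\le Y-2$, it is also at most $|y|+Y-0.4+O(\omega)$. Thus (4) holds.

By Lemma 5.1,

$$\nabla F(\xi+\delta d)=\rho\,[\,p+\tau Bd+O(\omega^3)\,]\in\mathcal S,$$

and the new scale is $\rho(1-0.8\omega\tau+O(\omega^3))$. Hence the gradients tend to zero geometrically and the iterates converge to $\xi_*$. The admissible starting points contain an open set, because $\nabla F$ is a local homeomorphism.

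(b) Take $F(x)=q(\Pi x)$. The points $\xi=\Pi x$ move along directions of the form in Lemma 5.1, with $\sigma_0=0.8$. This is the only property of the directions used in (a). So, from an open set of starting points, $\Pi x\to0$ and the step lengths are summable. The iterates therefore converge to a point of the null space of $\Pi$. There the gradient vanishes, and the Hessian $\Pi^TB\Pi$ is indefinite because $\Pi$ has rank 5. □

## 8 Final remarks

Theorem 6.5 shows that the first-order conclusion of [6, Theorem 5.5] cannot be replaced by a second-order one. It also shows that saddle points cannot be dropped from the last hypothesis of [6, Theorem 6.8]. Random starting points, small perturbations of the data and random radius reductions do not repair this.

In [6], convergence to an infeasible point was observed in one test problem and was cured by the nonmonotone penalty parameter. In the present example, no rule for that parameter compatible with (3) has this effect.

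The result is one of existence. The constants were not optimized, the saddle point is very ill conditioned, and the set of starting points exhibited is a thin cone. No claim is made about how often the phenomenon occurs in practice.

The proof needs the steps to be vertices, since intermediate directions could slide along the switching surfaces. It therefore does not cover Euclidean trust regions or general positive definite Hessian approximations. Whether those versions of the algorithm avoid saddle points of $\varphi$ for generic data is not decided here.
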